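# Finite-time homogeneous control with a unique steady state: an obstruction for static feedback and a design with one memory state

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear controller can be upgraded to a finite-time homogeneous one with the same invariant ellipsoid. We ask whether the upgraded loop can remain *convergent*, meaning that all solutions driven by the same bounded disturbance approach each other. Consider a controllable linear plant with fewer inputs than states, whose disturbances can enter through the control channel. We prove that no continuous static feedback with linearly bounded increments gives both convergence and finite-time stability (with settling time continuous at zero). For single-input plants of order at least two and degrees in $(-1,0)$, the standard homogeneous upgrade responds chaotically to suitable periodic disturbances of arbitrarily small amplitude. One scalar memory state removes the obstruction. For every controllable plant, every stabilizing linear gain and all negative degrees close enough to zero, we construct an upgrade that is finite-time stable and exponentially convergent, keeps the LMI-certified ellipsoid, and has superlinear precision in specified coordinates.

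**Index Terms.** Homogeneity, invariant set, finite-time stability, incremental stability, chaos.

## I. Introduction

A stable linear loop has two useful properties under bounded disturbances. First, its state is attracted to a set that can be estimated and minimized by linear matrix inequalities (LMIs). This is the invariant ellipsoid method [1], [2]. Second, it forgets its initial state, so each disturbance produces a single steady-state response. For nonlinear systems the second property is studied as convergence, contraction or incremental stability [3]–[5]. It justifies frequency response functions and the comparison of controllers by a few test runs.

Homogeneous feedback of negative degree provides finite-time stability [6]–[8]. Wang, Polyakov, Zheng, Ping and Boutat [9] showed that, under a structural condition on the disturbance, an optimal linear controller can be upgraded to a homogeneous one with the same invariant ellipsoid. They observed better precision under a sinusoidal disturbance and in repeated experiments. This raises the question of what the upgrade costs. Can finite-time stability and better precision be obtained while *both* properties of the linear loop are kept?

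Stability without inputs does not imply a unique forced response. Examples were given by Sontag [10] and by Duvall and Sontag [11], who also showed that a Riemannian contraction metric valid for all additive inputs must be constant. For Lur'e systems, incremental stability has been related to the stability of time-varying linearizations [12], and LMI tests are available for Lipschitz and sector-bounded nonlinearities [13]. These results do not decide whether a finite-time stabilizer, which is necessarily non-Lipschitz, can be designed to be convergent.

This paper gives three results. The first two assume that disturbances can enter through the control channel.

1. Among continuous static feedbacks with linearly bounded increments, a convergent finite-time stabilizer exists if and only if the plant is fully actuated. For single-input plants, convergence also excludes superlinear precision at any output that the disturbance reaches through fewer integrations than the control (Theorem V.1).
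2. For single-input plants of order $n\ge2$, consider the upgrade of [9] with any degree in $(-1,0)$. Arbitrarily small periodic disturbances can make its rescaled period map approximate *any* continuous map of an interval. Chaos and any number of coexisting trapping regions follow (Theorem V.2, Corollary V.1).
3. For negative degrees in an explicit range near zero, limiting the rate at which the homogeneous norm in the controller may decrease restores exponential convergence. Finite-time stability and the ellipsoid are kept (Theorem V.3).

Section II states the problem and Section III recalls the homogeneous upgrade. Section IV derives a necessary condition for convergence. Section V contains the main results, and Section VI gives examples.

*Notation:* $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_\infty$ is the maximum norm; $\|x\|_P=\sqrt{x^\top Px}$, and the same symbol denotes the induced matrix norm; $\operatorname{im}B$ is the range of $B$; $\nabla f$ is the Jacobian of $f$; $\ln^+=\max\{0,\ln\}$. For a norm $N$, put $N'(y;h)=\lim_{t\downarrow0}(N(y+th)-N(y))/t$. This is sublinear in $h$ and at most $N(h)$. Along an absolutely continuous curve, $\frac d{dt}N(y)=N'(y;\dot y)$ almost everywhere.

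## II. Problem statement

Consider the plant
$$\dot x=Ax+Bu+D\omega,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad \omega\in L^\infty(\mathbb R_+,\mathbb R^p),\tag{1}$$
where $\{A,B\}$ is controllable and $\operatorname{rank}B=m$.

**Definition II.1.** A closed loop is *convergent at level* $\delta$ if any two solutions driven by the same $\omega$ with $\|\omega\|_{L^\infty}\le\delta$ satisfy $x(t)-x'(t)\to0$. It is *convergent* if this holds at every level.

No rate or uniformity is required, so our negative results also apply to the stronger notions of [3]–[5].

**Definition II.2.** A static feedback $u(x)$ is *admissible* if it is continuous, $u(0)=0$, and for some $L$
$$\|u(x)-u(x')\|\le L(1+\|x-x'\|)\qquad\forall x,x'.\tag{2}$$
It is *finite-time stabilizing* if, for $\omega=0$ and each $\tau>0$, all solutions starting in some neighborhood of zero vanish for $t\ge\tau$.

Condition (2) holds for every bounded feedback and every uniformly continuous one. Solutions exist for all time, but they need not be unique.

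We seek a convergent finite-time stabilizer that retains the invariant ellipsoid of a given linear design.

## III. Preliminaries: The homogeneous upgrade

### A. Dilation and canonical homogeneous norm

For a controllable pair there exist $K_0$ and $G_0$ such that $A_0=A+BK_0$ satisfies
$$A_0G_0-G_0A_0=A_0,\qquad G_0B=0;$$
see [8] and [9, Section III]. Write the homogeneity degree as $-\nu$, with $0<\nu<1$, and put $G=I-\nu G_0$ and $\mathbf d(s)=e^{sG}$.

The matrix $G$ acts as $1+j\nu$ on $E_j=A_0^j\operatorname{im}B$. By controllability, $\mathbb R^n=E_0\oplus E_1\oplus\cdots$. Hence
$$A_0\mathbf d(s)=e^{-\nu s}\mathbf d(s)A_0,\qquad \mathbf d(s)B=e^sB.\tag{3}$$

Given $P\succ0$, let $\beta$ and $\alpha$ be the best constants in
$$2\beta P\preceq PG+G^\top P\preceq2\alpha P.$$
They satisfy $\beta\le1\le\alpha$, and both tend to $1$ as $\nu\to0$. We assume $\beta>0$. Then $\|\mathbf d(s)\|_P\le e^{\beta s}$ for $s\le0$ and $\|\mathbf d(s)\|_P\le e^{\alpha s}$ for $s\ge0$.

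The canonical homogeneous norm $r(x)$ is defined by $r(0)=0$ and $\|\mathbf d(-\ln r(x))x\|_P=1$. It is continuous, and it is $C^1$ away from zero [7]. Its unit ball is the ellipsoid $\mathcal E=\{\|x\|_P\le1\}$.

### B. Static homogeneous feedback

Let $A_K=A_0+BK$ satisfy
$$PA_K+A_K^\top P\preceq-2aP,\qquad a>0.\tag{4}$$
The upgrade of the linear law $u=(K_0+K)x$ is
$$u=K_0x+K(r(x))x,\qquad K(\rho):=\rho^{1-\nu}K\mathbf d(-\ln\rho),\tag{5}$$
with $K(0):=0$. Differentiation gives
$$\partial_\rho K(\rho)=-\nu\rho^{-\nu}K(I-G_0)\mathbf d(-\ln\rho).\tag{6}$$
For the linear law, $\mathcal E$ is invariant and attractive under $\omega^\top Q\omega\le1$ if, for some $\gamma>0$ [1], [2],
$$\begin{bmatrix}PA_K+A_K^\top P+\gamma P&PD\\D^\top P&-\gamma Q\end{bmatrix}\preceq0.\tag{7}$$

For any static feedback, put $f(x)=Ax+Bu(x)$ and consider
$$\dot x=f(x)+Bw.\tag{8}$$
If $\operatorname{im}B\subset\operatorname{im}D$, this is the closed loop (1) with $\omega$ a fixed linear function of $w$.

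A feedback $u=K_0x+v(x)$ is *homogeneous of degree* $-\nu$ if $v(\mathbf d(s)x)=e^{(1-\nu)s}v(x)$. In this case (3) shows that each solution pair $(x,w)$ of (8) generates the solution pairs
$$\big(\mathbf d(s)x(e^{-\nu s}t),\ e^{(1-\nu)s}w(e^{-\nu s}t)\big),\qquad s\in\mathbb R.\tag{9}$$

**Lemma III.1.** *The feedback (5) is homogeneous, admissible and finite-time stabilizing. If $m<n$, then $\nabla v(\xi_0)=K$ at some point $\xi_0$.*

**Proof.** Homogeneity follows from $r(\mathbf d(s)x)=e^sr(x)$. It gives
$$\nabla v(\mathbf d(s)x)=e^{(1-\nu)s}\nabla v(x)\mathbf d(-s).$$
The matrix $G$ is diagonalizable with eigenvalues at least $1$, so $\nabla v$ is bounded outside $\mathcal E$. Since $v$ is bounded on the convex set $\mathcal E$, (2) holds. Continuity at zero follows from $v=O(r^{1-\nu})$.

For $\omega=0$ and $y=\mathbf d(-\ln r)x$,
$$\dot r=r^{1-\nu}\frac{y^\top PA_Ky}{y^\top PGy}\le-\frac a\alpha r^{1-\nu},$$
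which proves finite-time stability.

If $m<n$, choose $\xi_0\in\ker K(I-G_0)$ with $\|\xi_0\|_P=1$. Then (6) gives $\nabla v(\xi_0)=K$. ∎

## IV. Structure of convergent closed loops

Throughout this section $u$ is admissible. If $\bar x$ solves (8), then $\bar x+h$ solves it with the same input exactly when
$$\dot h=F(\bar x(t),h),\qquad F(\xi,h):=f(\xi+h)-f(\xi).\tag{10}$$
By (2), $F$ has linear growth in $h$, uniformly in $\xi$. The next lemma says that the disturbance can use $\xi$ as a free, even relaxed, control in (10). It is proved in the Appendix.

**Lemma IV.1.** *Let $Y$ be finite-dimensional, and let $H:\mathbb R^n\times Y\to Y$ be continuous with $\|H(\xi,y)\|\le L_H(1+\|y\|)$. Let $\sigma_t$, $t\in[0,T]$, be a piecewise constant family of compactly supported probability measures on $\mathbb R^n$, and let $x_T\in\mathbb R^n$.*

*There are bounded inputs $w_k$ and corresponding solutions $\bar x_k$ of (8), with $\bar x_k(0)=0$ and $\bar x_k(T)=x_T$, that have the following property. Any sequence of solutions of $\dot y_k=H(\bar x_k,y_k)$ with bounded initial values is precompact in $C[0,T]$, and each of its limit points solves*
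$$\dot y=\int H(\xi,y)\,d\sigma_t(\xi).$$

We combine this with the extremal norm argument from the theory of linear inclusions [14].

**Proposition IV.1.** *Suppose that (8) is convergent. Then there are subspaces $0=V_0\subsetneq V_1\subsetneq\dots\subsetneq V_q=\mathbb R^n$ and norms $N_i$ on $V_i/V_{i-1}$ such that*
$$F(\xi,h)\in V_i,\qquad N_i'([h];[F(\xi,h)])\le0\qquad\forall \xi\in\mathbb R^n,\ h\in V_i.\tag{11}$$
*Brackets denote classes modulo $V_{i-1}$.*

**Proof.** For a smooth compactly supported probability density $\sigma$, define
$$F_\sigma(h)=\int F(\xi,h)\sigma(\xi)\,d\xi,\qquad M_\sigma=\nabla F_\sigma(0).$$
The field $F_\sigma$ is smooth and $\nabla F_\sigma(h)=M_{\sigma(\cdot-h)}$. Thus
$$F_\sigma(h)=\int_0^1M_{\sigma(\cdot-sh)}h\,ds.\tag{12}$$
Take a maximal chain $(V_i)$ of subspaces invariant under all $M_\sigma$. Letting $\sigma$ concentrate at $\xi$ in (12) gives the first claim in (11).

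Fix $i$ and put $Y=V_i/V_{i-1}$, with any norm $\|\cdot\|$. Since $F(\xi,h+h')-F(\xi,h)=F(\xi+h,h')$, the map $H(\xi,[h])=[F(\xi,h)]$ is well defined. It satisfies the hypotheses of Lemma IV.1. Let $\bar M_\sigma$ be the operator induced on $Y$, and let $\Sigma$ be the semigroup generated by all $e^{t\bar M_\sigma}$ with $t>0$.

*We claim that $\Sigma$ is bounded.* Suppose it is not. The vectors with bounded $\Sigma$-orbit then form a proper subspace invariant under all $\bar M_\sigma$. This subspace is zero because the chain is maximal. By compactness there are finitely many $S_j\in\Sigma$ with $\max_j\|S_jy\|>4$ for all unit vectors $y$.

Each $S_j$ is the derivative at zero of a composition $\Psi_j$ of flows of the fields induced by the $F_\sigma$, and $\Psi_j(0)=0$. So, for a small $\varepsilon>0$,
$$\max_j\|\Psi_j(y)\|\ge3\varepsilon\qquad\text{whenever }\|y\|=\varepsilon.$$
By Lemma IV.1, for each $j$ there is a bounded input pulse with a solution $\bar x$ running from $0$ to $0$, such that every solution of $\dot y=H(\bar x,y)$ with $\|y(0)\|=\varepsilon$ ends within $\varepsilon$ of $\Psi_j(y(0))$.

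Start with $\bar x=0$ and $h\in V_i$, $\|[h]\|=\varepsilon$. Solve (10) inside $V_i$, which is possible by Peano's theorem. Apply a pulse that makes $\|[h]\|\ge2\varepsilon$. Then keep $w=0$ and $\bar x=0$ until $\|[h]\|$ returns to $\varepsilon$, and repeat. If it never returns, keep $w=0$ forever.

Only finitely many different pulses occur, so $w$ is bounded and the pulses do not accumulate. The solutions $\bar x$ and $\bar x+h$ do not approach each other. This contradiction proves the claim.

Now $N_i(y)=\sup_{S\in\Sigma\cup\{I\}}\|Sy\|$ is a norm with $N_i'(y;\bar M_\sigma y)\le0$ for all $\sigma$. By (12) and sublinearity, $N_i'([h];[F_\sigma(h)])\le0$. Letting $\sigma$ concentrate at $\xi$ completes the proof. ∎

## V. Homogeneous control and uniqueness of the steady state

### A. The obstruction for static feedback

**Theorem V.1.** *Let $\operatorname{im}B\subset\operatorname{im}D$.*

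1. *An admissible finite-time stabilizing feedback with a convergent closed loop exists if and only if $m=n$.*
2. *If $m<n$, an admissible finite-time stabilizing feedback that is homogeneous of degree $-\nu\in(-1,0)$ is not convergent at any level $\delta>0$.*
3. *Let $m=1$, and let $z=Cx$ be a scalar output such that $CB=\dots=CA^jB=0$ and $CA^jD\ne0$ for some $j\ge0$. For every admissible convergent feedback there is $c>0$ with the following property. For each $\delta>0$, some disturbance with $\|\omega\|_{L^\infty}\le\delta$ and some solution with $x(0)=0$ give*
$$\limsup_{t\to\infty}|z(t)|\ge c\delta.$$

**Proof.** 1) If $m=n$, choose $u$ so that $f(x)=-x-x/\sqrt{\|x\|}$. This feedback is admissible and finite-time stabilizing. The map $x/\sqrt{\|x\|}$ is the gradient of a convex function, so differences of solutions decay at least as fast as $e^{-t}$.

Let $m<n$ and suppose that the loop is convergent. Choose a row $l\ne0$ with $lB=0$. In Proposition IV.1, let $i$ be the first index such that $l$ does not vanish on $V_i$. For $h\in V_{i-1}$ we have $lAh=lF(0,h)=0$. Hence $|lAh|\le c_1N_i([h])$ on $V_i$ for some $c_1$.

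Take $h_0\in V_i$ with $lh_0=1$, and an unforced solution in $V_i$ starting at $\varepsilon h_0$. By (11), $N_i([x(t)])$ is nonincreasing. Since $l\dot x=lAx$,
$$lx(\tau)\ge\varepsilon\big(1-c_1\tau N_i([h_0])\big)\ge\varepsilon/2$$
for some $\tau>0$ independent of $\varepsilon$. So the feedback is not finite-time stabilizing.

2) By (9), convergence at one positive level implies convergence of (8) at every level. This is all that the argument in 1) used.

3) Take the least $j$ with $CA^jD\ne0$. If $B\in V_{q-1}$, then $Ah=F(0,h)-Bu(h)\in V_{q-1}$ for all $h\in V_{q-1}$, which contradicts controllability. Hence there is a projector $\Pi$ onto $V_{q-1}$ with $\Pi B=0$. Along (1),
$$\tfrac d{dt}\Pi x=\Pi Ax+\Pi D\omega,\qquad \tfrac d{dt}N_q([x])\le N_q([D\omega]).$$
Gronwall's inequality for the norm $\|\Pi x\|+N_q([x])$ gives
$$\|x(t)\|\le c_2(\|x(0)\|+\delta t),\qquad 0\le t\le1.$$

We have $z^{(i)}=CA^ix$ for $i\le j$ and $z^{(j+1)}=CA^{j+1}x+CA^jD\omega$. For a suitable constant $\omega$ of norm $\delta$, it follows that
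$$z(t)\ge\|CA^jD\|\frac{\delta t^{j+1}}{(j+1)!}-c_3\big(\delta t^{j+2}+\|x(0)\|\big).$$
Thus there are $\tau,c>0$, independent of $\delta$, such that $\|x(0)\|\le c\delta$ implies $z(\tau)\ge c\delta$. After this pulse, put $\omega=0$. By convergence the state returns to the ball of radius $c\delta$, and the pulse can be repeated. ∎

### B. Static homogeneous feedback under periodic disturbances

Let $m=1$ and $n\ge2$. We use coordinates in the basis $b_i=A_0^{n-i}B$, $i=1,\dots,n$. Then $A_0$ is the upper shift matrix $J$, $B=b_n$, and
$$\mathbf d(s)=\operatorname{diag}\{e^{r_is}\},\qquad r_i=1+(n-i)\nu.$$
Consider admissible homogeneous feedbacks $u=K_0x+v(x)$ satisfying:

- **(H1)** $s\,v(sb_1)<0$ for all $s\ne0$.
- **(H2)** $v$ is differentiable at some $\xi_0$, and $M=J+b_n\nabla v(\xi_0)$ is Hurwitz.

The upgrade (5) satisfies (H2) by Lemma III.1. It satisfies (H1) because $Kb_1<0$ when the companion matrix $A_K$ is Hurwitz.

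The controllers $v=-\sum_i k_i|x_i|^{(1-\nu)/r_i}\operatorname{sign}x_i$, $k_i>0$, of [6] also qualify. Indeed, their partial derivatives take arbitrary negative values independently.

**Theorem V.2.** *Let $m=1$, $n\ge2$ and $\operatorname{im}B\subset\operatorname{im}D$. Let $u$ be admissible and homogeneous of degree $-\nu\in(-1,0)$, and let it satisfy (H1) and (H2). Let $g:[-1,1]\to\mathbb R$ be continuous, and let $\eta,\delta>0$.*

*There exist $T>0$, a $T$-periodic trigonometric polynomial $\omega$ with $\|\omega\|_{L^\infty}\le\delta$, and a positive diagonal matrix $\Delta$ such that every solution with $x(0)=\Delta y$, $y\in[-1,1]^n$, satisfies*
$$\|\Delta^{-1}x(T)-g(y_1)b_1\|_\infty\le\eta,\qquad \max_{0\le t\le T}\|x(t)\|\le\delta.\tag{13}$$

By the second estimate, the conclusion persists if the feedback is modified outside a neighborhood of zero, for example by saturation.

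The proof uses peaking [15] to reduce the dynamics to one dimension, in the spirit of rank-one maps for kicked oscillators [16]. Its approximation step adapts the duality argument of [17].

**Proof.** Call a continuous map $\Psi:\mathbb R^n\to\mathbb R^n$ *realizable* if the following holds for every compact set $\Omega$, every $\eta>0$ and all sufficiently small $\varepsilon>0$. There is a bounded input on some interval $[0,T]$ such that all solutions of (8) with $x(0)=\varepsilon y$, $y\in\Omega$, satisfy
$$\|x(T)/\varepsilon-\Psi(y)\|\le\eta.$$
Compositions and locally uniform limits of realizable maps are realizable.

*Step 1: elementary maps.* Apply Lemma IV.1 with $H=F$ and a Dirac measure at $\xi$. For fixed $\varepsilon$ and $T$, and with arbitrarily small errors uniform on $\varepsilon\Omega$, the disturbance produces the evolution $\dot h=F(\xi,h)$ followed by a translation by $x_T$.

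Taking $T$ small shows that all translations are realizable.

If $f$ is differentiable at $\xi$, then $F(\xi,\varepsilon y)/\varepsilon\to\nabla f(\xi)y$ locally uniformly. The limit equation has unique solutions, so the solutions converge as well. Thus $e^{t\nabla f(\xi)}$ is realizable for every $t>0$.

Put $\chi=(1-\nu)/r_1\in(0,1)$ and $\varphi(s)=-v(sb_1)$. By (H1), $\varphi(\pm s)=\pm k_\pm s^\chi$ for $s\ge0$, with $k_\pm>0$. Homogeneity gives, locally uniformly,
$$\varepsilon^{-\chi}v(\varepsilon y)=v\big(y_1,\varepsilon^{1-r_2/r_1}y_2,\dots,\varepsilon^{1-r_n/r_1}y_n\big)\to-\varphi(y_1).$$
Choose $\xi=-\varepsilon\zeta b_1$ with $\zeta\in\mathbb R$, and measure time in units of $\varepsilon^{1-\chi}$. The field for $y=h/\varepsilon$ is then
$$\varepsilon^{-\chi}F(\xi,\varepsilon y)\to\big(\varphi(-\zeta)-\varphi(y_1-\zeta)\big)b_n.$$
The limit equation has unique solutions because $y_1$ is constant. After removing the constant term by a translation, we conclude that the shears
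$$y\mapsto y-t\,\varphi(y_1-\zeta)b_n,\qquad t\ge0,\ \zeta\in\mathbb R,\tag{14}$$
are realizable.

*Step 2: maps of rank one.* With $\lambda=e^{-\nu s}$, homogeneity gives
$$\nabla f(\mathbf d(s)\xi_0)=\lambda\,\mathbf d(s)M\mathbf d(-s).$$
This tends to $J$ as $\lambda\to0$, so $e^{tJ}$ is realizable for $t>0$. With $Z(\tau)=e^{\tau M}$, the matrices
$$\big(\lambda^{i-j}Z_{ij}(\tau)\big)_{i,j},\qquad\lambda,\tau>0,\tag{15}$$
are realizable as well.

The matrix $M$ is an invertible companion matrix, with $Mb_1=M_{n1}b_n\neq0$ and $b_n^\top=b_1^\top M^{n-1}$. Hence the columns $M^jb_1$ and the rows $b_n^\top M^i$ both span the whole space. It follows that
$$S\mapsto\max_{0\le t\le1}|b_n^\top e^{tM}Sb_1|$$
is a norm on the space of polynomials in $M$. Indeed, if it vanishes, then $b_n^\top M^iSM^jb_1=0$ for all $i,j$.

By equivalence of norms there are $c_0>0$ and $\tau_k\in[k,k+1]$ with $|Z_{n1}(\tau_k)|\ge c_0\|Z(\tau_k)\|$. Pass to a subsequence on which $Z_{n1}(\tau_k)$ has constant sign.

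Given $\Lambda>0$, define $\lambda_k$ by $\lambda_k^{n-1}|Z_{n1}(\tau_k)|=\Lambda$. Since $M$ is Hurwitz, $\lambda_k\to\infty$. For large $k$, every entry of (15) other than the $(n,1)$ entry has modulus at most $\Lambda/(c_0\lambda_k)$. So $\pm\Lambda b_nb_1^\top$ is realizable, for one fixed sign and all $\Lambda>0$.

Since $(n-1)!\,t^{1-n}e^{tJ}b_n\to b_1$ as $t\to\infty$, the same is true of $\pm\Lambda b_1b_1^\top$. Squaring shows that $R_\Lambda=\Lambda b_1b_1^\top$ is realizable for every $\Lambda>0$.

*Step 3: arbitrary interval maps.* Apply, in order, $R_1$, finitely many shears (14), $e^J$, $R_\Lambda$ and a translation along $b_1$. This realizes $y\mapsto\tilde g(y_1)b_1$ for every function
$$\tilde g(s)=\zeta_0+\Lambda s-\sum_{i\ge1} t_i\varphi(s-\zeta_i),\qquad\Lambda>0,\quad t_i\ge0.\tag{16}$$

We show that this convex cone is dense in $C[-1,1]$. Otherwise, by the Hahn–Banach theorem, some nonzero signed measure $\sigma$ on $[-1,1]$ has $\int\tilde g\,d\sigma\ge0$ for all functions (16). Then
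$$\int d\sigma=0,\qquad m_1:=\int s\,d\sigma\ge0,\qquad U(\zeta):=\int\varphi(s-\zeta)\,d\sigma(s)\le0.$$
Let $\Phi'=\varphi$. Taylor's formula gives, as $R\to\infty$,
$$\int_{-R}^RU(\zeta)\,d\zeta=\int\big[\Phi(s+R)-\Phi(s-R)\big]d\sigma(s)=m_1\big(\varphi(R)-\varphi(-R)\big)+O(R^{\chi-1}).$$
The lower limit of the right side is nonnegative, while $U$ is continuous and nonpositive. Hence $U\equiv0$. For $\zeta<-1$,
$$U(\zeta)=k_+|\zeta|^\chi\sum_{j\ge0}\binom\chi j|\zeta|^{-j}\int s^j\,d\sigma.$$
None of the binomial coefficients vanishes, so all moments of $\sigma$ are zero. Thus $\sigma=0$, a contradiction.

*Step 4: small periodic disturbances.* Choose $\tilde g$ within $\eta/3$ of $g$, and realize it on the cube with tolerance $\eta/3$. This fixes $\varepsilon$, $T$ and $w$.

Approximate $w$ in $L^1[0,T]$ by $T$-periodic trigonometric polynomials. By Gronwall's inequality and the Arzelà–Ascoli theorem, the corresponding solutions are precompact, and their limits solve (8) with input $w$. So one of these polynomials gives a total error at most $\eta$.

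Finally, apply (9) and put $\Delta=\varepsilon\mathbf d(s)$. The first estimate in (13) is unchanged, with period $e^{\nu s}T$. As $s\to-\infty$, the input and the solutions over one period tend uniformly to zero. ∎

**Corollary V.1.** *Under the conditions of Theorem V.2, for every $\delta>0$ and $N\ge1$ there is a $T$-periodic trigonometric polynomial $\omega$, with $\|\omega\|_{L^\infty}\le\delta$, for which both of the following hold.*

1. *There are $N$ disjoint compact boxes, each of which is carried into its own interior by all solutions over one period.*
2. *There are disjoint compact boxes $X_0,X_1$ such that every sequence $(s_j)\in\{0,1\}^{\mathbb Z}$ is followed by a bounded solution: $x(jT)\in X_{s_j}$ for all $j$. If the sequence has period $k$, the solution can be chosen $kT$-periodic.*

*In particular, there are at least $2^k$ solutions of period $kT$ for every $k$.*

**Proof.** Take disjoint closed intervals $I_0,\dots,I_{N+1}\subset(-\frac12,\frac12)$ of positive length. Let $g$ take the values $-1$ and $1$ at the two ends of $I_0$, and likewise for $I_1$. On each other interval, let $g$ equal its midpoint. Choose $\eta<1/4$ smaller than half the length of each interval, and put $X_i=\Delta(I_i\times[-1,1]^{n-1})$. Claim 1 follows from (13).

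For claim 2 we use a covering argument, as in [18]. Mollify $f$. By the compactness used in Step 4, a sufficiently fine mollification has a continuous rescaled period map $\mathcal P$ that satisfies the first estimate in (13) with $2\eta$.

For a sequence of period $k$, consider the equations
$$\mathcal P(y^j)-y^{j+1}=0,\qquad y^j\in I_{s_j}\times[-1,1]^{n-1},\quad j\in\mathbb Z/k\mathbb Z.$$
The first component of the $j$-th equation has opposite signs on the two faces $y^j_1\in\partial I_{s_j}$. For $i\ge2$, its $i$-th component has opposite signs on the faces $y_i^{j+1}=\pm1$. The Poincaré–Miranda theorem gives a solution.

The Arzelà–Ascoli theorem lets us remove the mollification. A second application passes from periodic sequences to arbitrary ones. ∎

### C. A convergent upgrade with one memory state

The disturbances constructed above move the state quickly between regions of high and low gain. We now allow the gain to fall immediately, but limit the rate at which it can rise.

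Put $\bar r=\min\{1,r\}$ and fix $\theta>0$. For $\rho_0\in[\bar r(x(0)),1]$, define
$$\begin{aligned}u(t)&=K_0x(t)+K(\rho(t))x(t),\\ \rho(t)^\nu&=\max\Big\{\rho_0^\nu-\nu\theta t,\ \max_{0\le s\le t}\big[\bar r(x(s))^\nu-\nu\theta(t-s)\big]\Big\}.\end{aligned}\tag{17}$$
This is a time-invariant peak detector with the single state $\rho$. It maintains $\bar r(x)\le\rho\le1$, and it follows $\dot\rho=-\theta\rho^{1-\nu}$ whenever $\rho>\bar r(x)$.

Outside $\mathcal E$ the controller is linear. Inside $\mathcal E$, the static upgrade (5) corresponds formally to $\theta=\infty$. Clipping of the homogeneous norm appears in [19], and dynamically scaled gains in [20]. What is new here is the incremental estimate below.

Let $\kappa=\|BK(I-G_0)\|_P$. We require
$$\nu<\beta,\qquad\theta\alpha<a,\qquad\theta(\alpha-\beta)+\frac{\nu\kappa}\beta<a.\tag{18}$$
For any design (4) and any $\theta\in(0,a)$, these inequalities hold for all sufficiently small $\nu>0$.

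**Theorem V.3.** *Let (4) and (18) hold, let $D$ be arbitrary, and put*
$$c=\min\{a-\theta(\alpha-\beta)-\nu\kappa/\beta,\ \theta(\beta-\nu)\}>0.$$
*The loop (1), (17) has unique global solutions, the control is continuous in time, and the following hold.*

1. *Any two solutions with the same $\omega\in L^\infty$ and $h_0=x(0)-x'(0)$ satisfy*
$$\max\big\{\|x(t)-x'(t)\|_P,\ |\rho(t)^\beta-\rho'(t)^\beta|\big\}\le e^{-ct}\max\big\{\|h_0\|_P,\ 2\|h_0\|_P^{\beta/\alpha},\ |\rho_0^\beta-\rho_0'^\beta|\big\}.\tag{19}$$
*Every $T$-periodic disturbance has exactly one $T$-periodic response, and it attracts all solutions.*
2. *For $\omega=0$, the state $(x,\rho)$ vanishes for*
$$t\ge\frac{\rho_0^\nu}{\nu\theta}+\frac{\ln^+\|x(0)\|_P}a.$$
3. *Let $\operatorname{im}D\subset E_0\oplus\dots\oplus E_j$. For small $\delta$ and $\|\omega\|_{L^\infty}\le\delta$, the component of $x$ in $E_i$ is, after a finite time, bounded by*
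$$c'\,\delta^{(1+i\nu)/(1+(j-1)\nu)},$$
*where $c'$ does not depend on $\delta$, $\omega$ or the initial state. The exponent exceeds $1$ for $i\ge j$.*
4. *If (7) holds, then $\mathcal E$ is invariant and attractive under $\omega^\top Q\omega\le1$. On $\mathcal E$ we have $\|u-K_0x\|\le\max_{y\in\mathcal E}\|Ky\|$.*

**Proof.** *Existence and regularity.* If $\rho<1$ or $x\in\mathcal E$, then $r(x)\le\rho$, and so
$$\|K(\rho)x\|\le\rho^{1-\nu}\max_{y\in\mathcal E}\|Ky\|.\tag{20}$$
Thus $u$ is continuous on $\{\bar r(x)\le\rho\le1\}$ and has linear growth. The map $x(\cdot)\mapsto\rho(\cdot)$ is causal and continuous in the uniform norm. Schauder's theorem and Gronwall's inequality give global solutions. Uniqueness will follow from (19).

The function $\rho^\nu+\nu\theta t$ is continuous and nondecreasing. On $\{\rho>0\}$, the function $\rho^\nu$ is locally Lipschitz: it is governed by a running maximum of a Lipschitz function near times with $x\ne0$, and it is affine near times with $x=0$. Hence $\rho^\nu$ has locally bounded variation and maps null sets to null sets. It is therefore locally absolutely continuous, with $\frac d{dt}\rho^\nu\ge-\nu\theta$. Since $\beta>\nu$, the function $\rho^\beta$ is also locally absolutely continuous.

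1) Let $\rho_+=\max\{\rho,\rho'\}$ and $\rho_-=\min\{\rho,\rho'\}$, and let $x_\pm$ be the corresponding states. Where $\rho_+>0$, put
$$q=\rho_-/\rho_+,\qquad y=\mathbf d(-\ln\rho_+)(x-x'),$$
$$W_1=\rho_+^\beta\|y\|_P,\qquad W_2=\rho_+^\beta-\rho_-^\beta,\qquad W=\max\{W_1,W_2\}.$$
If $\rho_+<1$, then $\|y\|_P\le2$. So $W$ extends continuously by zero to the times at which $\rho_+=0$. We show that $\dot W\le-cW$ almost everywhere on $\{\rho_+>0\}$.

Suppose $\rho_-<\rho_+$. Then $r(x_-)\le\rho_-$, which gives
$$\|\mathbf d(-\ln\varrho)x_-\|_P\le(\rho_-/\varrho)^\beta\qquad\text{for }\varrho>\rho_-.\tag{21}$$
Using (6), (21) and $\varrho^{-\nu}\le\rho_+^{1-\nu}/\varrho$, we obtain
$$\|B(K(\rho_+)-K(\rho_-))x_-\|_P\le\nu\kappa\rho_+^{1-\nu}\int_{\rho_-}^{\rho_+}\Big(\frac{\rho_-}\varrho\Big)^\beta\frac{d\varrho}\varrho\le\frac{\nu\kappa}\beta\rho_+^{1-\nu}(1-q^\beta).$$
The resulting bound is trivial if $\rho_-=\rho_+$, and also if $\rho_-=0$, since then $x_-=0$.

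The disturbance cancels in $x-x'$. By (3),
$$\dot y=\rho_+^{-\nu}(A_Ky+\psi)-\frac{\dot\rho_+}{\rho_+}Gy,\qquad\|\psi\|_P\le\frac{\nu\kappa}\beta(1-q^\beta).$$
For $y\ne0$, the terms of $\dot W_1$ containing $\dot\rho_+$ add up to
$$-\frac{\dot\rho_+}{\rho_+}\Big(\frac{y^\top PGy}{\|y\|_P^2}-\beta\Big)W_1.$$
The bracket lies in $[0,\alpha-\beta]$, and $-\dot\rho_+/\rho_+\le\theta\rho_+^{-\nu}$. In particular, an arbitrarily fast increase of $\rho_+$ does not increase $W_1$. We get
$$\dot W_1\le\rho_+^{-\nu}\Big[-\big(a-\theta(\alpha-\beta)\big)W_1+\frac{\nu\kappa}\beta W_2\Big].\tag{22}$$
This also holds almost everywhere on $\{y=0\}$, where $\dot W_1=0$.

*Case $W_1\ge W_2$.* Almost everywhere on this set, $\dot W=\dot W_1$. Since $\rho_+\le1$, (22) gives $\dot W\le-cW$.

*Case $W_2>W_1$.* Here $\rho_+>\rho_-$. If $\rho_+=\bar r(x_+)$, then $\|\mathbf d(-\ln\rho_+)x_+\|_P\ge1$. With (21) this would give $\|y\|_P\ge1-q^\beta$, that is, $W_1\ge W_2$. Hence $\rho_+>\bar r(x_+)$, and $\dot\rho_+=-\theta\rho_+^{1-\nu}$. Consequently
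$$\dot W_2\le-\theta\beta\big(\rho_+^{\beta-\nu}-\rho_-^{\beta-\nu}\big)\le-\theta(\beta-\nu)\rho_+^{-\nu}W_2\le-cW.$$
The middle inequality holds because $(1-q^b)/b$ is nonincreasing in $b>0$.

Thus $e^{ct}W$ is nonincreasing on each interval where $\rho_+>0$. Since $W$ is continuous and vanishes elsewhere, $W(t)\le e^{-ct}W(0)$.

The left side of (19) is at most $W(t)$, because $\|\mathbf d(\ln\rho_+)\|_P\le\rho_+^\beta$. If $\rho_+(0)=1$, then $W_1(0)=\|h_0\|_P$. If $0<\rho_+(0)<1$, then
$$\|y(0)\|_P\le\min\{2,\ \rho_+(0)^{-\alpha}\|h_0\|_P\},$$
and interpolation between these two bounds gives $W_1(0)\le2\|h_0\|_P^{\beta/\alpha}$. This proves (19).

For $T$-periodic $\omega$, apply (19) to a solution and its shift by $T$. The sequence $(x(kT),\rho(kT)^\beta)$ is then Cauchy. The period map is continuous by (19), so the limit is a fixed point. Uniqueness and attraction also follow from (19).

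2) and 3) There is $c_1>0$ such that
$$\rho^\nu\|\mathbf d(-\ln\rho)D\omega\|_P\le c_1\delta\rho^{-(1+(j-1)\nu)},\qquad 0<\rho\le1.$$
Put
$$\rho_*=\Big(\frac{c_1\delta}{a-\theta\alpha}\Big)^{1/(1+(j-1)\nu)},$$
and take $\delta\ge0$ small enough that $\rho_*<1$. Outside $\mathcal E$ we have $\frac d{dt}\|x\|_P\le-a\|x\|_P+c_1\delta$, with $c_1\delta<a$. So $x$ reaches $\mathcal E$ in finite time, which for $\delta=0$ is at most $a^{-1}\ln^+\|x(0)\|_P$.

Start from any state with $r(x)\le\rho$ and $\rho>\rho_*$. Prescribe $\dot\rho=-\theta\rho^{1-\nu}$ and solve the resulting linear equation for $x$. Then $\hat x=\mathbf d(-\ln\rho)x$ satisfies
$$\dot{\hat x}=\rho^{-\nu}(A_K+\theta G)\hat x+\mathbf d(-\ln\rho)D\omega.$$
While $\rho>\rho_*$, this gives
$$\tfrac d{dt}\|\hat x\|_P\le\rho^{-\nu}(a-\theta\alpha)(1-\|\hat x\|_P).$$
Hence $r(x)\le\rho$ persists. The prescribed pair therefore satisfies (17), and by uniqueness it is the actual solution.

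So $\rho^\nu$ falls at rate $\nu\theta$ until $\rho=\rho_*$. The same argument shows that $\rho$ cannot later rise through any level in $(\rho_*,1)$. For $\delta=0$ this proves 2). For $\delta>0$, the bound $r(x)\le\rho_*$ implies that the component of $x$ in $E_i$ is $O(\rho_*^{1+i\nu})$, which proves 3).

4) If $\|x\|_P\ge1$, then $\rho=1$, and (7) gives $\frac d{dt}\|x\|_P^2\le-\gamma(\|x\|_P^2-1)$. The control bound follows from (20). ∎

**Corollary V.2.** *Let $m=1$, $n\ge2$ and $\operatorname{im}B\subsetneq\operatorname{im}D$. Let $x_1$ be the first coordinate of Section V-B. Under every admissible convergent static feedback, the worst-case asymptotic value of $|x_1|$ at level $\delta$ is at least a positive multiple of $\delta$. Under the convergent controller (17), with (4) and (18), it is*
$$O\big(\delta^{(1+(n-1)\nu)/(1+(n-2)\nu)}\big)=o(\delta)\qquad\text{as }\delta\to0.$$

**Proof.** For $C=b_1^\top$ and $j\le n-2$, we have $CA^j=b_{j+1}^\top$ and $CA^jB=0$. At least one of these rows does not annihilate $D$, so Theorem V.1(3) applies. The upper bound is Theorem V.3(3) with $i=j=n-1$. ∎

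## VI. Examples

### A. Double integrator

Take $A=J$, $B=D=b_2$, $Q=1$, $K_0=0$, $G_0=\operatorname{diag}\{-1,0\}$ and
$$K=\begin{bmatrix}-2&-2\end{bmatrix},\qquad P=\begin{bmatrix}2&1\\1&1\end{bmatrix}.$$
Then $PA_K+A_K^\top P=-2P$, so $a=1$, and (7) holds with $\gamma=1$. Also
$$\kappa=2\sqrt2,\qquad\alpha=1+\tfrac{1+\sqrt2}2\nu,\qquad\beta=1+\tfrac{1-\sqrt2}2\nu.$$
The choice $\nu=1/4$, $\theta=1/2$ satisfies (18) and gives $c>0.07$.

With (17), the ellipsoid is invariant and attractive for $|\omega|\le1$. Unforced solutions starting in it vanish within $8$ time units. For small disturbances, $|x_1|$ is eventually $O(\delta^{5/3})$. Every periodic disturbance has one periodic response.

With the same $K$, $P$ and $\nu$, the static upgrade (5) has the chaotic responses of Corollary V.1.

### B. Rotary pendulum

The linearized pendulum simulated in [9] has $n=4$, $m=1$, $D=I_4$ and degree $-0.7$. Corollary V.1 applies to every upgrade (5) of this model that satisfies (4) with $\beta>0$. The disturbances it supplies are tailored to the controller and may contain many harmonics. The corollary says nothing about the particular sinusoid used in [9], and we do not claim that (18) holds at that degree.

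## VII. Conclusion

For controllable plants with $m<n$ and $\operatorname{im}B\subset\operatorname{im}D$, no admissible static feedback combines finite-time stability with convergence. For single-input plants of order at least two and degrees in $(-1,0)$, the static homogeneous upgrade has chaotic responses at every disturbance amplitude. A scalar peak detector is enough to combine finite-time stability, exponential convergence, superlinear precision in the coordinates of Theorem V.3(3), and the invariant ellipsoid of the linear design.

The construction is proved for degrees satisfying (18), and its extension to all of $(-1,0)$ remains open. The obstruction does not cover discontinuous feedback or feedback violating (2). For non-homogeneous feedback, it establishes failure of convergence at some finite disturbance level, which need not be small.

## Appendix

**Proof of Lemma IV.1.** Approximate the measures by finitely supported ones and cycle rapidly through their atoms. This gives step functions $\xi_k$, with values in a fixed compact set, such that
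$$\int_0^t\phi(\xi_k(s))\,ds\to\int_0^t\!\!\int\phi\,d\sigma_s\,ds\tag{23}$$
for every continuous $\phi$ and every $t\in[0,T]$.

Partition $[0,T]$ into intervals on which $\xi_k$ is constant. Make them so short that the free motion of $\dot x=Ax$ from $\xi_k$ stays within $1/k$ of $\xi_k$.

Start the linear plant $\dot{\bar x}=A\bar x+B\bar u$ at zero. During the first fraction $1/k$ of each interval, steer it to the current value of $\xi_k$, which is possible by controllability. Use $\bar u=0$ on the rest of the interval. On $[T-T/k,T]$, replace this control by one that steers to $x_T$.

The resulting trajectory $\bar x_k$ solves (8) with the bounded input $w_k=\bar u-u(\bar x_k)$. It satisfies $\|\bar x_k-\xi_k\|\le1/k$ outside a set of measure at most $2T/k$.

The growth bound on $H$ does not depend on $\xi$. So the $y_k$ are uniformly bounded and uniformly Lipschitz, and hence precompact. Let $y_k\to y$ uniformly along a subsequence. The difference $H(\bar x_k,y_k)-H(\xi_k,y)$ is uniformly bounded and tends to zero in measure, so it tends to zero in $L^1$.

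Approximating $y$ uniformly by step functions and using (23), we obtain
$$y(t)=y(0)+\int_0^t\!\!\int H(\xi,y(s))\,d\sigma_s(\xi)\,ds.\qquad∎$$
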